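# The Price of Asymmetry in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic model is trained on real rollouts and then used on its own rollouts. We ask how much its error can grow between the two when the real system is well behaved but the model is only $L$-Lipschitz, with $L$ too large for a Bellman contraction. If the real states have a spread density in $d$ dimensions, a training error $\epsilon$ causes a reward error $O(L^d\epsilon)$. On a fully actuated system, the worst amplification at step $t$ has exact order $L^{d(1-(d/(d+1))^t)}$, so compounding saturates at the state dimension. On the same system, projecting a Gaussian policy onto the action box can destroy the linear dependence on $\epsilon$. We find the exact exponent for every nondegenerate policy of this kind. It has $d$ phase transitions, one for each number of saturated actuators.

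## 1 Introduction

Model-based reinforcement learning (MBRL) fits a transition model on states visited by the real system. It then queries the model on states that the model itself produces. Fan and Ramadge (2020) identify this asymmetry as the main obstacle for deterministic transitions. They overcome it when the Bellman flow operator of the *learned* transition contracts in Wasserstein distance. For a model with a large Lipschitz constant, they expect an error exponential in the rollout length.

Their evidence for contraction, however, comes from the laws of motion, which describe the *real* transition. A network can fit that transition well on average and still have a large Lipschitz constant. This suggests the following question.

> If only the real system is well behaved, how much larger than its training error can a model's error on its own rollouts be?

We show that the answer depends on the geometry of the real occupancy measure. Our contributions are as follows.

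(a) For spread states, the reward error is linear in the training error, with a factor $L^d$. The model needs no contraction and no second derivatives.

(b) The exponent $d$ is sharp, and we find its exact counterpart at each rollout length. It follows that branches of fixed length and branches of geometric length behave differently.

(c) Fan and Ramadge use Gaussian policies projected onto the action set. Projection is nonexpansive, so it is harmless in their analysis. We show that it changes the exponent of $\epsilon$ when the state records the action, and we compute that exponent. Conditioning or squashing the Gaussian avoids the loss.

The intuition is that a model can use a small error to steer its rollout into a thin set. On that set it can make a larger error at little cost in training loss. The Lipschitz constant limits how thin the set can be, and a covering argument measures the cost.

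## 2 Preliminaries

Let $\mathcal S\subset\mathbb R^d$ be closed and convex with nonempty interior. Let $T,\hat T:\mathcal S\times\mathcal A\to\mathcal S$ be measurable real and learned transitions. Fix an initial distribution $\rho_0$, a discount $\gamma\in(0,1)$, and the sampling policy $\pi$. We study the transition mismatch $|R(\pi,T)-R(\pi,\hat T)|$, where $R$ is the expected discounted reward. Policy mismatch can be added using Theorem 1 of Fan and Ramadge (2020).

The reward, averaged over $\pi(\cdot|s)$, is written $r(s)$. It lies in $[0,r^{\max}]$ and is $L_r$-Lipschitz. Distances and Lipschitz constants use the sup norm, and $\rho(f)=\int f\,d\rho$.

### 2.1 Bellman Flow and the Two Errors

Let $P$ be the real state kernel under $\pi$. The normalized occupancy measure $\rho$ solves the Bellman flow equation $\rho=(1-\gamma)\rho_0+\gamma\rho P$. Define $\hat P$ and $\hat\rho$ in the same way for the model. Put
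$$e(s,a)=\|\hat T(s,a)-T(s,a)\|,\qquad \epsilon=\mathbb E_{\rho,\pi}\,e,\qquad \hat\epsilon=\mathbb E_{\hat\rho,\pi}\,e .$$
We call $\epsilon$ the *training error* and $\hat\epsilon$ the *rollout error*. The usual $\ell_2$ error lies between $\epsilon$ and $\sqrt d\,\epsilon$.

For $L\ge1$, we call $\hat T$ an **$L$-model** if $e(\cdot,a)$ is $L$-Lipschitz for every $a$. It suffices that the state Lipschitz constants of $T$ and $\hat T$ sum to at most $L$.

Let $Gf=\sum_{t\ge0}\gamma^tP^tf$. The flow equations give the standard simulation identity (Fact 2, Appendix):
$$\hat\rho(f)-\rho(f)=\gamma\,\mathbb E_{\hat\rho,\pi}\big[Gf(\hat T(s,a))-Gf(T(s,a))\big].\tag{1}$$

### 2.2 Bounded Gaussian Policies and the Servo System

Our Gaussian policies start from $\mathcal N(\mu(s),\Sigma(s))$, where $\mu,\Sigma$ are bounded and Lipschitz and $\Sigma^{-1}$ is bounded. There are three common ways to obtain an action in the unit cube:

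- *project* the sample onto the cube;
- *condition* it to lie in the cube;
- *squash* each coordinate by $(1+\tanh)/2$.

Our exact results concern the **servo system**
$$\mathcal S=\mathcal A=[0,1]^d,\qquad T(s,a)=a,$$
in which each actuator reaches its commanded position in one step. This transition has state Lipschitz constant zero, so it has no instability of its own.

## 3 Related Work

Let $\hat\eta$ be the closed-loop Lipschitz constant of the model. If $\gamma\hat\eta<1$, Fan and Ramadge (2020, Theorem 3) prove
$$|R(\pi,T)-R(\pi,\hat T)|\le \frac{C\gamma\,\epsilon}{(1-\gamma)(1-\gamma\hat\eta)}.\tag{2}$$
Their Theorem 4 gives a one-sided $O(\sqrt\epsilon)$ bound when the model's state Lipschitz constant is below $2-\gamma$. Jiang (2024) and Timor et al. (2026) further discuss the role of model smoothness in such bounds.

Beyond contraction, Maran et al. (2023) prove that value functions on bounded spaces are Hölder continuous. Applied to the model, their theorem gives
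$$|R(\pi,T)-R(\pi,\hat T)|=O(\epsilon^\alpha)\quad\text{for every }\alpha<\min\Big\{1,\frac{\log(1/\gamma)}{\log\hat\eta}\Big\}.\tag{3}$$
They show that this exponent is tight for behavioral cloning in general Lipschitz MDPs. It tends to zero as the horizon grows.

Asadi et al. (2018) can use the real Lipschitz constant, but they require a uniform bound on the model error. When the data cover a cube, interpolation bounds the action-averaged error at every state by $O((L^d\epsilon)^{1/(d+1)})$. This route gives the exponent $1/(d+1)$.

Closest to our Theorem 1 is a result of Simchowitz et al. (2025). They show that a stabilizing expert with spread demonstrations prevents compounding in behavioral cloning, and our spread condition adapts their idea. Zhang et al. (2025) obtain related guarantees by injecting action noise. Both use smoothness beyond Lipschitz continuity. We assume no such smoothness, so piecewise affine models are included, and we determine what this costs. Fujita and Maeda (2018) study the atoms of projected policies for a different purpose, reducing the variance of policy gradients.

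Our tools are classical. We use Vitali's covering lemma and the Lipschitz envelope familiar from Wasserstein robust optimization (Blanchet and Murthy, 2019). The equation $\gamma qL^w=1$ in §4.3 is the moment condition of Kesten (1973) for random linear recursions.

## 4 Main Result

The proofs follow the outline
$$|R(\pi,T)-R(\pi,\hat T)|\underset{(*)}{\le}C\,\hat\epsilon\underset{(**)}{\le}C'\times\{L^d\epsilon\ \text{ or }\ \epsilon^{\theta-o(1)}\}.$$
Inequality $(*)$ follows from Eq. (1). It is the symmetry bridge of Fan and Ramadge, applied to the real transition. The new step is $(**)$, which compares the two asymmetric errors. We treat spread states first and projected policies second. Full proofs are in the Appendix.

### 4.1 Envelope Lemma

The following conditions do not involve the model.

**Assumption 1.**

- (1.1) $D_{TV}(\pi(\cdot|s)\,\|\,\pi(\cdot|s'))\le L_\pi\|s-s'\|$.
- (1.2) For some $\kappa\ge1$, every bounded Lipschitz $f$ satisfies $\mathrm{Lip}(Gf)\le\kappa\,\mathrm{Lip}(f)$.
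- (1.3) The measure $\rho$ has a density and is *$(D,\ell,\delta)$-spread*. This means that some function $0\le\underline\rho\le\rho$ has $\int\underline\rho\ge1-\delta$ and satisfies $\underline\rho(x)\le D\rho(y)$ for all $x,y\in\mathcal S$ with $\|x-y\|\le\ell$.

If the real Bellman flow is a $\gamma\eta$-contraction in Euclidean $W_1$, duality gives (1.2) with $\kappa=\sqrt d/(1-\gamma\eta)$. Condition (1.3) is local. It allows unbounded state spaces and an exceptional mass $\delta$.

For a bounded function $g$, define its $\lambda$-Lipschitz envelope
$$g_\lambda(x)=\sup_{y\in\mathcal S}\big(g(y)-\lambda\|x-y\|\big).$$

**Lemma 1.** *Assume (1.3). Let $g:\mathcal S\to[0,h]$ be $K$-Lipschitz, with $0<\lambda\le K$ and $6h\le\lambda\ell$. Then*
$$\rho(g_\lambda)\le D(5K/\lambda)^d\rho(g)+h\delta .$$

The lemma replaces a steep error function by one with a slope of our choice. A small slope restores a contraction, and the volume factor is paid only once.

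### 4.2 MBRL with Spread States

**Theorem 1.** *Under Assumption 1, every $L$-model satisfies*
$$|R(\pi,T)-R(\pi,\hat T)|\le\frac{2\kappa}{1-\gamma}\Big(L_r+\frac{12\,r^{\max}}{\ell(1-\gamma)}\Big)\Big(D\big[10\kappa(L+\ell L_\pi)\big]^d\epsilon+\ell\delta\Big).$$

Unlike Eq. (2), this bound holds for every $L$. When $\delta=0$, it replaces the exponents $\alpha$ and $1/(d+1)$ of §3 by one.

**Corollary 1.** *For $L$-models and small $\epsilon$, the reward error has the following orders.*

*(a) It is $O(L^d\epsilon)$ for the servo system with uniform $\rho_0$ and a conditioned Gaussian policy.*

*(b) It is $O(L^d\epsilon^{1-\xi})$, for every $\xi>0$, for the same system with a squashed Gaussian policy.*

*(c) It is $O(L^d\epsilon\log^2(1/\epsilon))$ for the laws of motion $x'=x+v\Delta+a\Delta^2/2$, $v'=v+a\Delta$ with a projected Gaussian policy, provided $\log\rho_0$ is Lipschitz and the real Bellman flow contracts in $W_1$.*

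Part (c) is the example for which Fan and Ramadge verify contraction when $\Delta$ is small.

#### 4.2.1 Sharpness and Branched Rollouts

Define
$$\alpha_t=d\Big(1-\Big(\frac d{d+1}\Big)^t\Big).$$

**Theorem 2.** *Consider the servo system with $\rho_0$ and every $\pi(\cdot|s)$ uniform. Let $(\hat s_t,a_t)_{t\ge0}$ be a model rollout and $u_t=\mathbb E\,e(\hat s_t,a_t)$.*

*(a) Every $L$-model satisfies $u_t\le2\cdot10^dL^{\alpha_t}\epsilon$ for all $t$.*

*(b) Let $L\ge L_0(d)$. For each $t$, there are $L$-models with arbitrarily small $\epsilon>0$ such that*
$$u_n\ \ge\ \tfrac12-\mathbb E[\hat s_{n+1,1}]\ \ge\ \frac{L^{\alpha_t}\epsilon}{32\cdot22^d}\qquad\text{for all }n\ge t .$$

The middle expression is the bias in the linear reward $r(s)=s_1$. For $t\ll d$ we have $\alpha_t\approx t$, which is the familiar exponential growth. For $t\gg d$ the exponent levels off at $d$.

The model in (b) rounds its output to a fine grid. When its input lies on that grid, it rounds to a coarser grid, and so on. Real states are rarely near any of these grids.

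**Corollary 2.** *In the setting of Theorem 2, fix $d$ and $\gamma$. As $L\to\infty$,*
$$\sup_{L\text{-models},\ \epsilon>0}\frac{\hat\epsilon}{\epsilon}=\Theta\Big(\frac{L^d}{(\log L)^\chi}\Big),\qquad\chi=\frac{\log(1/\gamma)}{\log(1+1/d)} .$$

Fan and Ramadge describe branched rollouts by starting from $\rho$ and using a smaller discount $\beta$. Here $\rho$ is uniform, so Corollary 2 applies with $\beta$ in place of $\gamma$. Any fixed $\beta>0$ therefore saves only a power of $\log L$. In contrast, the $k$-step branches of Janner et al. (2019) reduce the exponent of $L$ to $\alpha_{k-1}$.

### 4.3 MBRL with Projected Gaussian Policies

On the servo system, projection puts positive mass on every face of the cube. The model can move this mass slightly inward, where there is almost no data.

Let $m(x)$ count the coordinates of $x$ in $\{0,1\}$, and let $\nu=(\mathrm{Leb}_{[0,1]}+\delta_0+\delta_1)^{\otimes d}$. The next lemma takes the place of Lemma 1.

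**Lemma 2.** *Let $g:[0,1]^d\to[0,1]$ be $L$-Lipschitz, with $0<\lambda\le1\le L$, and let $\tau>0$. The set of $x$ for which some $y$ satisfies*
$$g(y)>\lambda\max\{\|y-x\|,\ \tau^{1/(m(x)+1)}\}$$
*has $\nu$-measure at most $2(120L)^d\lambda^{-d-1}\tau^{-1}\int g(y)\,dy$.*

Let $p_k(n)$ be the supremum, over starting states, of the probability that the first $n$ actions of a real rollout all have $m(a)\ge k$. This sequence is submultiplicative, so we can define the *saturation rate*
$$q_k=\lim_n p_k(n)^{1/n}=\inf_n p_k(n)^{1/n}.$$
We have $q_1\ge\dots\ge q_d>0$. If the policy ignores the state, $q_k$ is the probability that at least $k$ actuators saturate.

**Theorem 3.** *Consider the servo system with any projected Gaussian policy from §2.2. Suppose $\rho_0$ has a bounded density with respect to $\nu$, and fix $L>1$. Let $\mathcal E(\epsilon)$ be the supremum of the reward error over $L$-models with training error at most $\epsilon$ and over 1-Lipschitz rewards $r:\mathcal S\to[0,1]$. Put*
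$$\theta=\frac1{d+1}+\sum_{k=1}^d\frac{w_k^*}{k(k+1)},\qquad w_k^*=\min\Big\{1,\frac{\log(1/(\gamma q_k))}{\log L}\Big\}.$$
*Then, for every $\theta'<\theta$ and all sufficiently small $\epsilon$,*
$$c\,\epsilon^\theta\le\mathcal E(\epsilon)\le C_{\theta'}\,\epsilon^{\theta'},$$
*where the positive constants do not depend on $\epsilon$. If $\gamma q_1L<1$, then $\mathcal E(\epsilon)=\Theta(\epsilon)$.*

The formula can be read one scale at a time. An error of size $z$, made within distance $z$ of a face of codimension $k$, costs about $z^{k+1}$ in training loss. Sustained growth from $\epsilon^{1/k}$ to $\epsilon^{1/(k+1)}$ therefore needs at least $k$ saturated actuators. In that range, each step multiplies the expected discounted error by $\gamma q_kL$. This gives a phase transition at each $L=1/(\gamma q_k)$. As $L\to\infty$, the exponent decreases to $1/(d+1)$.

For example, take $d=6$, $\gamma=0.99$ and $L=10$, and let each actuator saturate independently with probability $0.1$. Eq. (3) gives an exponent below $0.005$, and interpolation gives $1/7$. The true exponent is $\theta\approx0.66$. By Corollary 1, conditioning or squashing the same Gaussian raises it to one.

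Theorem 3 also covers branched rollouts, since their initial distribution has a bounded density with respect to $\nu$. The error is linear if $\beta q_1L<1$ and has exponent below one if $\beta q_1L>1$.

## 5 Conclusion

Contraction of the learned Bellman flow is not necessary for a reward error linear in the training loss. With a regular real system and spread states, asymmetry costs at most a factor of order $L^d$, and this exponent is sharp. When projection places states on lower-dimensional faces, the cost can be a power of $1/\epsilon$, determined by the saturation rates.

The exact formulas are proved for the servo system and use the sup norm. We have not determined the best dependence on $\kappa$ in Theorem 1.

## A Appendix

### A.1 Coverings, Bellman Flows and Policy Densities

**Fact 1** (Vitali; Heinonen, 2001, Theorem 1.2). *Every family of balls in $\mathbb R^d$ with bounded radii has a countable disjoint subfamily whose concentric fivefold dilates cover the union of the family.*

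**Fact 2.** *Let $Q$ be a sub-Markov kernel and $\tilde\rho=(1-\gamma)\sum_t\gamma^t\rho_0Q^t$. For bounded $f$,*
$$\tilde\rho(f)-\rho(f)=\gamma\,\tilde\rho(QGf-PGf).$$

*Proof.* Substitute $f=Gf-\gamma PGf$ in $\tilde\rho(f)$. Then use $\tilde\rho(Gf)=(1-\gamma)\rho_0(Gf)+\gamma\tilde\rho(QGf)$ and $(1-\gamma)\rho_0(Gf)=\rho(f)$. ∎

Taking $Q=\hat P$ gives Eq. (1).

**Fact 3.** *A projected Gaussian policy has a density with respect to $\nu$ such that, for some $M\ge1$,*
$$M^{-1}\le\pi(a|s)\le M,\qquad|\log\pi(a|s)-\log\pi(a|s')|\le M\|s-s'\|.\tag{4}$$
*The same holds for a conditioned Gaussian with respect to Lebesgue measure. In both cases (1.1) holds with $L_\pi=M$.*

*Proof.* On each open face, the projected density is the Gaussian density integrated over the overshoots of the saturated coordinates. The conditioned density is the Gaussian density divided by its mass on the cube. Both expressions are positive and smooth in $\mu$, $\Sigma$ and the free coordinates of $a$. These parameters stay in a compact convex set on which $\Sigma$ is positive definite, which gives (4). Finally, $\int(\pi(\cdot|s)-\pi(\cdot|s'))_+\le1-\exp(-M\|s-s'\|)$. ∎

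**Fact 4.** *On the servo system, (1.1) implies $\mathrm{Lip}(Gf-f)\le L_\pi\operatorname{osc}(f)/(1-\gamma)$, where $\operatorname{osc}f=\sup f-\inf f$. Hence (1.2) holds with $\kappa=1+L_\pi/(1-\gamma)$.*

*Proof.* Here $P(s,\cdot)=\pi(\cdot|s)$. For $t\ge1$, we get $\mathrm{Lip}(P^tf)\le L_\pi\operatorname{osc}(P^{t-1}f)\le L_\pi\operatorname{osc}f$. Also $\operatorname{osc}f\le\mathrm{Lip}(f)$ on the unit cube. ∎

**Proof of Lemma 1 (Envelope).** Fix $v>0$. Within $\mathcal S$, the set $\{g_\lambda>v\}$ is the union of the open balls $B(y,z_y)$ over $y$ with $g(y)>v$, where $z_y=(g(y)-v)/\lambda\le h/\lambda$. Choose a disjoint subfamily by Fact 1. For each chosen $y$, put
$$U_y=B(y,5z_y)\cap\mathcal S,\qquad V_y=B(y,\lambda z_y/K)\cap\mathcal S .$$
The sets $U_y$ cover $\{g_\lambda>v\}$. The sets $V_y$ are disjoint and lie in $\{g>v\}$.

By convexity, shrinking $U_y$ toward $y$ by the factor $\lambda/(5K)$ maps it into $V_y$. Thus $\mathrm{vol}(U_y)\le(5K/\lambda)^d\,\mathrm{vol}(V_y)$. Every point of $U_y$ is within $6h/\lambda\le\ell$ of every point of $V_y$. So (1.3) gives
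$$\int_{U_y}\underline\rho\le D(5K/\lambda)^d\int_{V_y}\rho .$$
Sum over $y$ and integrate over $v$ to obtain $\int g_\lambda\underline\rho\le D(5K/\lambda)^d\rho(g)$. Since $g_\lambda\le h$, the remaining mass contributes at most $h\delta$. ∎

**Proof of Lemma 2 (Covering on Faces).** Fix one of the $3^d$ open faces, including the interior, and let $m$ be its codimension. For a point $x$ of the set on this face, choose a witness $y$ and put $z_x=\max\{\|y-x\|,\tau^{1/(m+1)}\}$. Then $\lambda z_x<1$.

On $B(y,\lambda z_x/(2L))\subset B(x,2z_x)$ we have $g>\lambda z_x/2$. The smaller ball meets the cube in volume at least $(\lambda z_x/(2L))^d$. Hence
$$\int_{B(x,2z_x)}g\ \ge\ \frac{(\lambda z_x)^{d+1}}{2^{d+1}L^d}.$$
Apply Fact 1 to the balls $B(x,2z_x)$. Each dilate meets the face in $\nu$-measure at most $(20z_x)^{d-m}\le20^dz_x^{d+1}/\tau$. Summing over the disjoint balls and then over the faces proves the lemma. ∎

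### A.2 MBRL with Spread States

**Proof of Theorem 1.** Put $\lambda=1/(2\kappa)$, $h=\ell/(12\kappa)$ and $K=L+\ell L_\pi$. The function
$$g(s)=\mathbb E_{a\sim\pi(\cdot|s)}\min\{e(s,a),h\}$$
is $K$-Lipschitz by (1.1), and $\rho(g)\le\epsilon$.

Stop the model rollout at its first error larger than $h$. The stopped kernel is $Qf(s)=\mathbb E_a[f(\hat T(s,a))\mathbf 1_{e\le h}]$. Let $\tilde\rho\le\hat\rho$ be its occupancy measure, and put
$$u=\tilde\rho(g)\le h,\qquad z=\int\pi\big(\{a:e(s,a)>h\}\,\big|\,s\big)\,\tilde\rho(ds)\le u/h .$$
For bounded Lipschitz $f\ge0$,
$$QGf-PGf=\mathbb E_a\big[(Gf(\hat T)-Gf(T))\mathbf 1_{e\le h}\big]-\mathbb E_a\big[Gf(T)\mathbf 1_{e>h}\big].$$
Since $0\le Gf\le\sup f/(1-\gamma)$, Fact 2 and (1.2) give
$$-\kappa\,\mathrm{Lip}(f)\,u-\frac{z\sup f}{1-\gamma}\ \le\ \tilde\rho(f)-\rho(f)\ \le\ \kappa\,\mathrm{Lip}(f)\,u.\tag{5}$$

Take $f=g_\lambda\ge g$. The upper bound in (5) yields $u\le\rho(g_\lambda)+u/2$. By Lemma 1,
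$$u\le2\big(D(10\kappa K)^d\epsilon+h\delta\big).\tag{6}$$

Fact 2 with $f=1$ shows that $\hat\rho-\tilde\rho$ has mass $\gamma z/(1-\gamma)$. Hence $0\le\hat\rho(r)-\tilde\rho(r)\le r^{\max}z/(1-\gamma)$. Adding (5) with $f=r$ gives
$$|\hat\rho(r)-\rho(r)|\le\Big(\kappa L_r+\frac{r^{\max}}{h(1-\gamma)}\Big)u .$$
Divide by $1-\gamma$, and use (6) and $h\le\ell$. ∎

**Proof of Corollary 1.** Condition (1.1) follows from Fact 3 for conditioned and projected policies. For squashed policies it is inherited from the Gaussians. Condition (1.2) follows from Fact 4 in (a) and (b), and from contraction in (c). It remains to check (1.3) and apply Theorem 1.

(a) The density $\rho$ lies in $[M^{-1},M]$, so it is $(M^2,1,0)$-spread.

(b) The density $\rho$ is a mixture of the uniform density and policy densities. At distance at least $\sqrt\ell$ from the boundary, each has a logarithmic gradient of size $O(\ell^{-1/2}\log(1/\ell))=o(1/\ell)$, uniformly over the mixture. Let $\underline\rho$ be the restriction of $\rho$ to distance at least $2\sqrt\ell$ from the boundary. For small $\ell$, (1.3) holds with $D=3$. Gaussian tails give $\delta=O(\ell^n)$ for every $n$. Take $\ell=\epsilon^\xi$.

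(c) Write $T(s,a)=As+Ba$. Then $\det A=1$ and $\|A^{-j}\|=1+j\Delta$. With $\nu$ taken on the action cube, the state density at time $t$ is
$$f_t(s)=\int\rho_0(s_0)\prod_{j<t}\pi(a_j|s_j)\,\nu(da_j),$$
where $s_j$ equals $A^{j-t}s$ plus a linear function of the actions. By (4), $\log f_t$ is $C(1+t)^2$-Lipschitz. Take $N=\lceil\log(1/\epsilon)/(1-\gamma)\rceil$ and $\underline\rho=(1-\gamma)\sum_{t<N}\gamma^tf_t$. Then $\rho$ is $(3,\,1/(CN^2),\,\epsilon)$-spread. ∎

### A.3 Sharpness and Branched Rollouts

Put $\zeta=d/(d+1)$. Then $\alpha_t=d(1-\zeta^t)$ and $\alpha_{t+1}-\alpha_t=\zeta^{t+1}$.

**Proof of Theorem 2(a).** The function $g(s)=\int e(s,a)\,da$ is $L$-Lipschitz and has integral $\epsilon=u_0$. The uniform density is $(1,\ell,0)$-spread for every $\ell$. Each $a_t$ is uniform, and $\|\hat s_{t+1}-a_t\|=e(\hat s_t,a_t)$. For $0<\lambda\le L$, Lemma 1 therefore gives
$$u_{t+1}=\mathbb E\,g(\hat s_{t+1})\le\mathbb E\,g_\lambda(a_t)+\lambda u_t\le(5L/\lambda)^d\epsilon+\lambda u_t .$$
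Take $\lambda=L^{\zeta^{t+1}}/2$. If the claim holds at step $t$, each term on the right is at most $10^dL^{\alpha_{t+1}}\epsilon$. ∎

**Proof of Theorem 2(b).** Let $J_*$ be the least nonnegative integer with $\zeta^{J_*}\log L\le1$, and put $J=\min\{t,J_*\}$. Then $J=O(d\log\log L)$ and $L^{\alpha_J}\ge\exp(-d)L^{\alpha_t}$.

*The model.* For $0\le j\le J$, define the grid spacings
$$\sigma_j=\sigma_0\,2^{\,j+\lfloor\alpha_j\log_2L\rfloor},$$
where $\sigma_0$ is any power of two small enough that $\sigma_J\le1$. The grids are nested, and for $j\ge1$,
$$\omega_j:=\frac{\sigma_j}{L\sigma_{j-1}}\le4L^{\zeta^j-1}\le4L^{-1/(d+1)}=:\omega .$$
Let $b_0=\sigma_0$, and define
$$b_j(s)=\big(\sigma_j-L\operatorname{dist}(s,\sigma_{j-1}\mathbb Z^d)\big)_+\quad(j\ge1),$$
$$\psi_j(x)=\min\big\{x\bmod\sigma_j,\ L\big(\sigma_j-(x\bmod\sigma_j)\big)\big\},$$
$$\hat T_i(s,a)=a_i-\max_{0\le j\le J}\min\{\psi_j(a_i),b_j(s)\}.$$
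Since $0\le\psi_j(x)\le x$, we have $0\le\hat T_i\le a_i$. The map is $L$-Lipschitz in $s$, so it is an $L$-model.

*Training error.* For $j\ge1$, the function $b_j$ is nonzero on a set of volume at most $(2\omega_j)^d\le8^dL^{-\alpha_j}$. Thus $\int b_j\le8^d2^j\sigma_0$, which also holds for $j=0$. Since $e\le\sum_jb_j$ and $\sigma_J\ge2^{J-1}L^{\alpha_J}\sigma_0$,
$$0<\epsilon\le8^d2^{J+1}\sigma_0\le4\cdot8^dL^{-\alpha_J}\sigma_J.\tag{7}$$

*Most steps succeed.* Call an action *regular* if $\psi_j(a_i)=a_i\bmod\sigma_j$ for all $i,j$. This fails with probability at most $d(J+1)/L$. For $1\le j\le J$, call a number $x$ *$j$-ambiguous* if
$$0<\operatorname{dist}(x,\sigma_{j-1}\mathbb Z)<\sigma_j/L .$$
Call a state *clean* if no coordinate is $j$-ambiguous for any $j$. A step *succeeds* if its action is regular and its output is clean.

Fix any input $s$. For a regular action, $\hat T_i(s,a)$ is one of the $2(J+1)$ numbers
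$$a_i-b_k(s),\qquad\sigma_k\lfloor a_i/\sigma_k\rfloor\qquad(0\le k\le J).$$
For uniform $a_i$, each of these is $j$-ambiguous with probability at most $2\omega_j$. There are three cases.

- A number of the first kind is uniform on a unit interval, which contains a whole number of periods.
- A number of the second kind with $k\ge j-1$ lies in $\sigma_{j-1}\mathbb Z$, so it is never $j$-ambiguous.
- For $k<j-1$, each period contains $\sigma_{j-1}/\sigma_k$ possible values, of which at most $2\sigma_j/(L\sigma_k)$ are $j$-ambiguous.

By a union bound, a step from any state fails with probability at most $p=5d(J+1)^2\omega$. The uniform initial state is also clean except with probability at most $p$.

*Successful steps climb the grids.* At a clean state, $b_j(s)=\sigma_j$ if $s\in\sigma_{j-1}\mathbb Z^d$, and $b_j(s)=0$ otherwise. Define the *level* of a clean state as the largest $j\ge0$ with $b_j(s)=\sigma_j$. Because the grids are nested, $x\bmod\sigma_j$ is nondecreasing in $j$. A successful step from level $j$ therefore rounds the action down to $\sigma_j\mathbb Z^d$. Its output has level at least $\min\{j+1,J\}$.

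Let $n\ge J$. With probability at least $1-(J+1)p$, the state $\hat s_{n-J}$ is clean and the next $J$ steps succeed. Then $\hat s_n$ has level $J$. This probability is at least $1/2$ for $L\ge L_0(d)$.

At level $J$, the first coordinate is lowered by at least $\psi_J(a_{n,1})$, whose mean is $\sigma_JL/(2L+2)\ge\sigma_J/4$. The coordinate is never raised. Hence
$$u_n\ge\mathbb E[a_{n,1}-\hat s_{n+1,1}]\ge\sigma_J/8 .$$
The claim follows from (7), $\mathbb E\,a_{n,1}=1/2$ and $8\exp(1)<22$. Letting $\sigma_0\to0$ makes $\epsilon$ arbitrarily small. ∎

**Proof of Corollary 2.** We have $\hat\epsilon=(1-\gamma)\sum_t\gamma^tu_t$ and $\gamma^{J_*}=\Theta((\log L)^{-\chi})$. Part (b) with $t=J_*$ gives the lower bound. For the upper bound, use part (a), $L^{\alpha_t}=L^d\exp(-d\zeta^t\log L)$ and $\zeta^{J_*-1}\log L>1$. These give
$$\sum_t\gamma^tL^{\alpha_t}\le\gamma^{J_*}L^d\Big(\frac1{1-\gamma}+\sum_{i\ge1}\gamma^{-i}\exp(-d\zeta^{1-i})\Big),$$
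and the last series converges. ∎

### A.4 MBRL with Projected Gaussian Policies

Increase $M$ in (4) so that $\rho_0\le M\nu$. Then
$$(\gamma/M)\,\nu\le\rho\le M\nu.\tag{8}$$
Below, $c$ and $C$ depend only on $d,L,\gamma,M$.

**Proof of Theorem 3 (Upper Bound).** By Eq. (1) and Fact 4, it suffices to bound $\hat\epsilon$. Choose
$$0<w_1\le\dots\le w_d\le w_{d+1}=1,\qquad\gamma q_kL^{w_k}<1\quad(k\le d).$$
We may take $w_k=(1-\xi)w_k^*$ for $k\le d$, with any $\xi\in(0,1)$. If $\gamma q_1L<1$, we may take every $w_k=1$. It is therefore enough to prove
$$\hat\epsilon=O(\epsilon^{\theta_w}),\qquad\theta_w=\frac1{d+1}+\sum_{k\le d}\frac{w_k}{k(k+1)}.$$

Put $p_{d+1}\equiv0$. By the definition of $q_k$, we can fix $n\ge2$ such that
$$\gamma^n(2L^n)^{w_k}p_k(n-1)\le1/8\qquad\text{for all }k.\tag{9}$$
Let $\lambda\le1/(4L^{2n})$ be a positive constant, chosen below independently of $\epsilon$.

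*A potential.* Put $\tau_k=(\epsilon/\lambda^{d+2})^{1/(k+1)}$ for $0\le k\le d$, and $\tau_{d+1}=\infty$. Take $\epsilon$ small enough that $\tau_0<1$ and $\exp(nM\tau_d)\le2$.

Let $\Phi$ be the continuous function that is constant on $[0,\tau_0]$, proportional to $z^{w_k}$ on $[\tau_{k-1},\tau_k]$, and equal to $z$ on $[\tau_d,\infty)$. It is nondecreasing, and $\Phi(0)=\tau_0^{\theta_w}$. The ordering of the exponents gives
$$\begin{aligned}
&z\le\Phi(z)\le\Phi(0)(1+z/\tau_0),\\
&\Phi(vz)\le\max\{\Phi(0),v^{w_1}\Phi(z)\}&&\text{if }0<v\le1,\\
&\Phi(vz)\le v^{w_k}\Phi(z)&&\text{if }v\ge1\text{ and }vz\le\tau_k .
\end{aligned}\tag{10}$$

*The error recursion.* Along the model rollout, put
$$x_0=\hat s_0,\qquad x_{t+1}=a_t,\qquad e_t=e(\hat s_t,a_t),\qquad f_t=e(x_t,x_{t+1}).$$
Since $\|\hat s_{t+1}-x_{t+1}\|=e_t$,
$$e_0=f_0,\qquad e_t\le f_t+Le_{t-1}.\tag{11}$$
By (4) and (8), $\iint e\,d\nu\,d\nu\le M^2\epsilon/\gamma$. Given $x_0,\dots,x_{j-1}$, the pair $(x_j,x_{j+1})$ has density at most $M^2$ with respect to $\nu\otimes\nu$. Hence $\mathbb Ef_j\le C\epsilon$.

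Call step $j$ *exceptional* if some $y$ satisfies
$$e(y,x_{j+1})>\lambda\max\{\|y-x_j\|,\tau_{m(x_j)}\}.$$
Apply Lemma 2 to $e(\cdot,a)$ with $\tau=\tau_0$, and integrate over $a$. Given $x_0,\dots,x_{j-1}$, step $j$ is exceptional with probability at most $C\epsilon/(\lambda^{d+1}\tau_0)=C\lambda$.

*Contraction over a block.* Fix $t$ and condition on $x_0,\dots,x_{t+1}$, which determine $e_t$. Put
$$z=2L^ne_t,\qquad F=L^n\sum_{j=t+1}^{t+n}f_j .$$
By (11), $e_j\le F+L^ne_i$ whenever $t\le i\le j\le t+n$. If $z<\tau_0$ or $F\ge z/2$, this gives $\Phi(e_{t+n})\le\Phi(2F)$.

Otherwise, $e_j\le z$ throughout the block. Let $k\in\{1,\dots,d+1\}$ satisfy $\tau_{k-1}\le z<\tau_k$. Call $j\in[t+2,t+n]$ a *reset* if $m(x_j)<k$ and step $j$ is not exceptional.

At a reset, taking $y=\hat s_j$ gives $e_j\le\lambda z$. Thus $e_{t+n}\le\max\{2F,4L^{2n}\lambda e_t\}$, and (10) yields
$$\Phi(e_{t+n})\le\Phi(2F)+(4L^{2n}\lambda)^{w_1}\Phi(e_t).$$
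If there is no reset, we still have $\Phi(e_{t+n})\le\Phi(z)\le(2L^n)^{w_k}\Phi(e_t)$.

We claim that the event "$F<z/2$ and there is no reset" has conditional probability at most $Cn\lambda+2p_k(n-1)$. Exceptional steps in $[t+2,t+n]$ account for the first term. Without them, the event requires $m(x_j)\ge k$ for all $t+2\le j\le t+n$. This is impossible when $k=d+1$. For $k\le d$, on paths with $e_t,\dots,e_{t+n-2}\le z<\tau_d$, Eq. (4) gives
$$\prod_{j=t+1}^{t+n-1}\pi(x_{j+1}|\hat s_j)\le\exp(nM\tau_d)\prod_{j=t+1}^{t+n-1}\pi(x_{j+1}|x_j).$$
The product on the right is the density of a real rollout from $x_{t+1}$. Integrating proves the claim.

Choose $\lambda$ so that $(4L^{2n}\lambda)^{w_1}+2L^nCn\lambda\le1/4$. Combining the cases with (9) and taking expectations gives
$$\gamma^n\,\mathbb E\,\Phi(e_{t+n})\le\mathbb E\,\Phi(2F)+\tfrac12\,\mathbb E\,\Phi(e_t).\tag{12}$$

*Summation.* By (10), (11) and $\mathbb Ef_j\le C\epsilon\le C\tau_0$, we have $\mathbb E\,\Phi(2F)\le C'\Phi(0)$ for every $t$, and $\mathbb E\,\Phi(e_t)\le C'\Phi(0)$ for $t<n$. Here $C'$ does not depend on $t$, $\epsilon$ or the model.

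The sum $Z=\sum_t\gamma^t\mathbb E\,\Phi(e_t)$ is finite because $e_t\le1$. Multiplying (12) by $\gamma^t$ and summing gives
$$Z\le C'\Phi(0)\Big(n+\frac1{1-\gamma}\Big)+\frac Z2 .$$
Therefore $\hat\epsilon\le(1-\gamma)Z=O(\epsilon^{\theta_w})$. ∎

**Proof of Theorem 3 (Lower Bound).** Now put $\tau_k=\epsilon^{1/(k+1)}$ for $0\le k\le d$, with $\epsilon$ small.

*The model.* Let $v_k(s)$ be the $k$-th smallest of the numbers $\min\{s_i,1-s_i\}$. Each $v_k$ is 1-Lipschitz. Define
$$b(s)=\max\Big\{\epsilon,\ L\min\Big\{v_1(s),\ \max_{1\le k\le d}\big(2\tau_k-v_k(s)\big)\Big\}\Big\}.$$
Then $b$ is $L$-Lipschitz and $b\le2L\tau_d<1/2$. Let $\hat T(s,a)$ be the projection of $a$ onto $[b(s),1-b(s)]^d$. In words, the model slightly underestimates the actuator range. Its error is $e(s,a)=(b(s)-v_1(a))_+$, so it is an $L$-model.

*Training error.* On the boundary of the cube, $b=\epsilon$. In the interior,
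$$b\le\epsilon+\sum_{k=1}^d2L\tau_k\mathbf 1_{v_k<2\tau_k},\qquad\mathrm{vol}\{v_k<2\tau_k\}\le\binom dk(4\tau_k)^k .$$
Since $\tau_k^{k+1}=\epsilon$, Eq. (8) shows that the training error is at most $C\epsilon$.

*Rollout error.* Write $b_t=b(\hat s_t)$. We have $b_0=\epsilon$ unless $0<v_1(\hat s_0)<2\tau_d$. So $b_0=\epsilon$ with probability at least $1/2$. If $b_t\le\tau_k$ and $m(a_t)\ge k$ for some $k\ge1$, then $v_1(\hat s_{t+1})=v_k(\hat s_{t+1})=b_t$. In that case $b_{t+1}=Lb_t$.

Let $K$ be the number of indices with $\gamma q_kL>1$. These indices are $1,\dots,K$. Put $n_0=0$, and for $1\le k\le K$ let $n_k$ be the least integer with $L^{n_k}\epsilon>\tau_k$. Set $N=n_K$. Consider the event on which

- $b_0=\epsilon$;
- $m(a_t)\ge k$ for $n_{k-1}\le t<n_k$ and $1\le k\le K$;
- $m(a_N)\ge1$.

On this event, $b_t=L^t\epsilon$ for $t\le N$, and $e(\hat s_N,a_N)=b_N\ge\tau_K$.

Changing the starting state changes the density of a real action sequence by a factor of at most $M^2$. From every state, $n$ consecutive real actions therefore have $m\ge k$ with probability at least $p_k(n)/M^2\ge q_k^n/M^2$. By the Markov property, the event has real probability at least $c\prod_{k\le K}q_k^{n_k-n_{k-1}}$. By (4), passing to the model law loses at most a factor $\exp(M\sum_{t<N}L^t\epsilon)\le C$.

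For $k\le K$ we have $\gamma q_k=L^{-w_k^*}$ and $n_k-n_{k-1}\le\log_L(\tau_k/\tau_{k-1})+1$. Hence
$$\hat\epsilon\ge(1-\gamma)\gamma^N\,\mathbb E\,e(\hat s_N,a_N)\ge c\,\tau_K\prod_{k\le K}\Big(\frac{\tau_{k-1}}{\tau_k}\Big)^{w_k^*}=c\,\epsilon^\theta .$$
The last equality uses $w_k^*=1$ for $k>K$.

*Reward error.* Fix $h=(1-\gamma)/(2M)$ and $r(s)=\min\{v_1(s),h\}$. For small $\epsilon$ we have $b\le h$, so $r(\hat T(s,a))-r(a)=e(s,a)$. Fact 4 gives $\mathrm{Lip}(Gr-r)\le1/2$. Thus $Gr(\hat T(s,a))-Gr(a)\ge e(s,a)/2$, and Eq. (1) yields
$$R(\pi,\hat T)-R(\pi,T)\ge\frac{\gamma\,\hat\epsilon}{2(1-\gamma)}\ge c\,\epsilon^\theta .$$
Running the construction with $\epsilon/C$ in place of $\epsilon$ completes the proof. ∎
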